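# The inverse-square Ising chain: smoothness of the free energy and sampling by means of PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ising chain in zero field with couplings $J(r)>0$ such that $r^2J(r)\to1$. Its magnetization is known to jump at the critical point. We prove that its free energy is nevertheless infinitely differentiable at every positive temperature, including the critical one, as predicted by the renormalization group. The proof rests on an estimate for the effect of pinned spins on even observables. The same estimate shows that, for $L$ spins with free boundary conditions and at every positive temperature, the Probabilistic Cellular Automaton of Dai Pra, Scoppola and Scoppola with flip parameter $\delta$ has stationary measure within $O(\delta\sqrt L)$ of the Gibbs measure in total variation.

## 1 Introduction

A Probabilistic Cellular Automaton (PCA) updates all spins at once and independently. Dai Pra, Scoppola and Scoppola [DSS] proposed a PCA for sampling from a Gibbs measure with pair interaction in a volume $V$, in which each spin flips with probability of order $\delta$. Under a Dobrushin condition they proved that the sampling error vanishes when $\delta^2|V|\to0$. Their argument needs an observable similar to the energy to have variance of order $|V|$.

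They singled out a model where this might fail on a whole interval of temperatures: the chain with inverse-square interaction. It has two unusual features.

- It has a phase transition [FS], at which the magnetization is discontinuous. This was predicted by Thouless [Th] and proved in [ACCN].
- For suitable nearest neighbor coupling it has an intermediate ordered phase, in which truncated spin correlations decay with an arbitrarily small power [IN].

Assuming a similarly slow decay for their observable, the authors of [DSS, Remark 2.4] were led to the stronger requirement $\delta^2|V|^{1+\varepsilon}\to0$, with $\varepsilon$ depending on the temperature.

Behind this remark lies an old question: what is the order of this transition? Renormalization group theory [AYH, AY, Ko, Ca] predicts that, despite the jump, all temperature derivatives of the free energy stay finite. Raoufi [Ra] proved that the free energy is once differentiable. Cluster expansions are available at low temperature (see [BC]), and Bhattacharya [B1, B2] recently determined the size of the jump and related critical properties. To my knowledge, even the boundedness of the specific heat near the critical point was open.

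In this paper we prove that the free energy is $C^\infty$, and that the condition $\delta^2|V|\to0$ suffices for the PCA at every temperature. No small parameter is assumed.

Both results follow from one fact: pinning a spin in a chain of length $L$ changes the mean energy by $L^{o(1)}$. This change counts the places where clusters of two different colours meet, in a representation of two copies of the chain. We bound the count using the Lee–Yang theorem and a random covering argument. The two-constants theorem of complex analysis then turns this bound on a first derivative into bounds on all derivatives.

Section 2 contains the proofs, except for an estimate just above the critical temperature, which is proved in Section 3.

### 1.1 Definitions

Throughout the paper $J_{xy}=J(|x-y|)$, where
$$J(r)>0\ \text{ for all } r\ge1,\qquad r^2J(r)\to1. \tag{1}$$
For a finite interval $I\subset\mathbb Z$ and $\sigma\in\{-1,1\}^I$ let
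$$H_I(\sigma)=-\sum_{x<y}J_{xy}\sigma_x\sigma_y,\qquad Z_I(\beta)=\sum_\sigma e^{-\beta H_I(\sigma)},\qquad \mu_I=\frac{e^{-\beta H_I}}{Z_I(\beta)}.$$
For $V=\{1,\dots,L\}$ we write $Z_L=Z_V$ and $\pi^G=\mu_V$. The free energy is $p(\beta)=\lim L^{-1}\log Z_L(\beta)$.

Let $\mu^+_{\beta,h}$ be the infinite volume plus state with weight $\exp(-\beta H+h\sum\sigma_x)$, and $m(\beta,h)$ its magnetization. Set $\beta_c=\inf\{\beta:m(\beta,0)>0\}$, and $\chi(\beta)=\sum_x\mu^+_{\beta,0}(\sigma_0\sigma_x)$ for $\beta<\beta_c$.

The PCA of [DSS] has transition probabilities
$$P^{PCA}_{\sigma,\tau}\propto\exp\Big[\frac\beta2\sum_{x\ne y}J_{xy}\sigma_x\tau_y+q\sum_x\sigma_x\tau_x\Big],\qquad q\ge0 .$$
With $\delta=e^{-2q}$, it is reversible with respect to
$$\pi^{PCA}\propto\pi^G\prod_{x\in V}(1+\delta\phi_x),\qquad \phi_x=\exp\Big[-\beta\sigma_x\sum_{y\neq x}J_{xy}\sigma_y\Big]. \tag{2}$$

Let $\nabla_xF$ be the change of $F$ when $\sigma_x$ is flipped. We denote by $\mathcal F_I$ the class of functions on $\{-1,1\}^I$ such that
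$$F(-\sigma)=F(\sigma),\qquad \|\nabla_x\nabla_yF\|_\infty\le|x-y|^{-2}\quad(x\ne y).$$
It contains a fixed multiple of $H_I$. A *pinning* $\xi$ prescribes the spins at some sites of $I$, and $|\xi|$ is the number of these sites.

### 1.2 Results

**Theorem 1.1.** *Assume (1). Let $0<b_1<b_2<\infty$ and $\varepsilon>0$.*

*(a) For $L$ large, $Z_L(z)\neq0$ whenever $\mathrm{Re}\,z\in[b_1,b_2]$ and $|\mathrm{Im}\,z|\le L^{-\varepsilon}$.*

*(b) The free energy $p$ belongs to $C^\infty(0,\infty)$. For every $k\geq1$, uniformly in $\beta\in[b_1,b_2]$,*
$$\frac{d^k}{d\beta^k}\log Z_L(\beta)=L\,p^{(k)}(\beta)+O(L^\varepsilon).$$

In particular the specific heat is bounded and smooth across $\beta_c$. Since all cumulants of the energy are $O(L)$, the energy satisfies the central limit theorem with normalization $\sqrt L$ at every temperature.

**Theorem 1.2.** *Assume (1). For every $b<\infty$ there are $C,t_0>0$ such that, for all $\beta\le b$ and all $L$:*

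*(a) $\log\pi^G\big(e^{t(F-\pi^G(F))}\big)\le Ct^2L$ for $F\in\mathcal F_V$ and $|t|\le t_0L^{-1/4}$;*

*(b) $\|\pi^{PCA}-\pi^G\|_{TV}\le C\delta\sqrt L$.*

Both theorems are consequences of the following estimate.

**Proposition 1.3.** *Assume (1). For every $b<\infty$ and $\varepsilon>0$ there is $C$ such that*
$$|\mu_I(F\,|\,\xi)-\mu_I(F)|\le C\,|\xi|\,|I|^\varepsilon$$
*for all $\beta\le b$, all intervals $I$, all pinnings $\xi$ and all $F\in\mathcal F_I$.*

### 1.3 Discussion and open problems

**1- The essential singularity.** The renormalization group also predicts that $p$ is not analytic at $\beta_c$. We do not prove this. One also expects that $L^{-\varepsilon}$ in Theorem 1.1(a) can be replaced by a negative power of $\log L$.

**2- The PCA.** Theorem 1.2 shows that the intermediate phase causes no loss of parallelism, because the error of the PCA involves only even observables. We do not verify the variance condition of [DSS] for fixed $\delta>0$, since an exponential moment under $\pi^G$ is enough. The speed of convergence to $\pi^{PCA}$ is not studied here.

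**3- Other models.** The Lee–Yang theorem and the two-copy representation are essential in our proof. It does not cover percolation or Potts models with inverse-square interaction.

## 2 Proofs

Constants $C,c>0$ may depend on $J$, on the range of $\beta$ and on parameters already fixed. A *bond* is a pair $e=\{x,y\}$ with $x<y$. Its length is $|e|=y-x$, we write $\sigma_e=\sigma_x\sigma_y$, and $e$ is *over* $\rho$ if $x\le\rho<y$. By (1),
$$\sum_{x\in I,\,y\notin I}J_{xy}\le C\log(2|I|). \tag{3}$$

Both theorems are proved by splitting $I$ into halves $I_1,I_2$, whose lengths differ by at most one. Let $W$ be the total coupling between the halves. For each bond between them, expand
$$e^{zJ_e\sigma_e}=e^{-zJ_e}\sum_{j\ge0}\frac{(2zJ_e\mathbf 1_{\sigma_e=1})^j}{j!}.$$
This gives a sum over multisets $\zeta$ of such bonds, each carrying a sign at which both its endpoints are pinned. Let $Z_I(\xi;z)$ be the partition function restricted by $\xi$, and $P_I(\xi;z)=Z_I(\xi;z)/Z_I(z)$. Then
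$$Z_I(\xi;z)=e^{-zW}Z_{I_1}(z)Z_{I_2}(z)\,R(\xi;z),\qquad R(\xi;z)=\sum_\zeta a_\zeta\, z^{|\zeta|}P_{I_1}(\xi_1;z)P_{I_2}(\xi_2;z). \tag{4}$$
Here $a_\zeta>0$, the sum is over $\zeta$ consistent with $\xi$, and $\xi_i$ is the resulting pinning of $I_i$. Thus $|\xi_1|+|\xi_2|\le|\xi|+2|\zeta|$.

For real $z=\beta$, formula (4) defines a joint law of $(\sigma,\zeta)$ given $\xi$. Given $\sigma$, the number $|\zeta|$ is Poisson with mean at most $2\beta W$. Given $\zeta$, the halves are independent with laws $\mu_{I_i}(\cdot|\xi_i)$.

### 2.1 Proof of Theorem 1.1

Proposition 1.3, applied to the energy, gives
$$|\partial_\beta\log P_I(\xi;\beta)|\le C|\xi||I|^\varepsilon\qquad(\beta\le2b_2). \tag{5}$$
Let $\varepsilon<1/4$ and let $L$ be large. Put $n=\lceil\log_2L\rceil$ and $A=C_0\log L$, with $C_0$ a large constant. For $0\le k\le n$ define
$$\eta=\frac1{100An},\qquad\eta_k=\eta\Big(1+\frac1n\Big)^k\le3\eta,\qquad r_k=(1-\varepsilon)^kL^{-3\varepsilon},$$
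$$\mathcal R_k=\{\beta+iy:\ \mathrm{dist}(\beta,[b_1,b_2])\le(n+1-k)r_0,\ |y|\le r_k\}.$$
We prove by induction on $k$ that, for $|I|\le2^k$ and $z=\beta+iy\in\mathcal R_k$, we have $Z_I(z)\ne0$ and
$$\Big|\frac{P_I(\xi;z)}{P_I(\xi;\beta)}-1\Big|\le e^{\eta_k|\xi|}-1\quad\text{for all }\xi. \tag{6}$$

This is trivial for a single site. Assume it for $k$, and let $2\le|I|\le2^{k+1}$. On $\mathcal R_k$ we have $|z/\beta-1|\le\eta$. Using (4), the inequality $|\prod(1+a_i)-1|\le\prod(1+|a_i|)-1$, and the Poisson bound on $|\zeta|$, we get
$$\Big|\frac{R(\xi;z)}{R(\xi;\beta)}-1\Big|\le E\,e^{\eta_k(|\xi|+3|\zeta|)}-1\le e^{\eta_k(|\xi|+A)}-1. \tag{7}$$
The case $\xi=\emptyset$ shows that $Z_I(z)\ne0$. Dividing by it,
$$\Big|\frac{P_I(\xi;z)}{P_I(\xi;\beta)}-1\Big|\le e^{\eta_k(|\xi|+2A)}-1\quad\text{on }\mathcal R_k. \tag{8}$$
If $|\xi|\ge2An$, this gives (6) for $k+1$.

Suppose now $1\le|\xi|<2An$. The right side of (8) is less than $1/2$. Hence $g=\log P_I(\xi;\cdot)$ is holomorphic on $\mathcal R_k$, and $|g(z)-g(\mathrm{Re}\,z)|\le1$. Take $\beta+iy\in\mathcal R_{k+1}$ and consider the disc of radius $r_k$ centered at $\beta$. By (5), $|g-g(\beta)|\le L^{-\varepsilon}$ on its real diameter, and therefore $|g-g(\beta)|\le2$ on the whole disc. In the half-disc containing $\beta+iy$, the harmonic measure of the diameter seen from this point is
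$$1-\tfrac4\pi\arctan(|y|/r_k)\ge\varepsilon/2 .$$
The two-constants theorem gives $|g(\beta+iy)-g(\beta)|\le2L^{-\varepsilon^2/2}\le\eta$. This proves (6) for $k+1$.

Since $r_n\ge L^{-6\varepsilon}$ and $\varepsilon$ is arbitrary, (a) follows.

For (b), apply the above with $2L$ in place of $L$. Since $1\le R(\emptyset;\beta)\le e^{2\beta W}$, estimates (3) and (7) show that
$$\log Z_{2L}(z)-2\log Z_L(z)=-zW+\log R(\emptyset;z)=O(\log L)\quad\text{on }\mathcal R_n.$$
By Cauchy's estimate, its $k$-th derivative on $[b_1,b_2]$ is $O(L^{7k\varepsilon})$. Put $p_L=L^{-1}\log Z_L$ and take $7k\varepsilon<1$. The series $p-p_L=\sum_{j\ge0}(p_{2^{j+1}L}-p_{2^jL})$ can then be differentiated $k$ times term by term, and the result is $O(L^{-1+7k\varepsilon})$. $\square$

### 2.2 Proof of Theorem 1.2

(a) We use Proposition 1.3 with $\varepsilon=1/10$. For $t\ge0$ let
$$\Phi_I(\xi,t)=\sup_{F\in\mathcal F_I}\log\mu_I\big(e^{t(F-\mu_I(F|\xi))}\,\big|\,\xi\big).$$
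Let $\psi(x)=x^2/(1+x)$. This function is convex, superadditive and comparable to $\min(x,x^2)$. We prove by induction on $n=|I|$ that
$$\Phi_I(\xi,t)\le A_nt^2n+D\,\psi(tn^{2\varepsilon}|\xi|)\qquad\text{for }tn^{1/4}\le t_0, \tag{9}$$
with a constant $D$ and a bounded sequence $A_n$.

Put $\gamma=1+n^{-\varepsilon}$. Choose $n_0$ and $c_1<1$ such that $\gamma(|I_i|/n)^{2\varepsilon}\le c_1$ for $n>n_0$. For $n\le n_0$, all nonconstant Fourier coefficients of $F\in\mathcal F_I$ are bounded by one. So $F$ has bounded oscillation, and (9) follows from Hoeffding's lemma.

Let $n>n_0$. Define $F_1$ by averaging $F$ uniformly over the spins of $I_2$, and $F_2$ likewise. Then $F_i\in\mathcal F_{I_i}$, and $F-F_1-F_2$ has oscillation $O(\log n)$. Write
$$F-\mu_I(F|\xi)=G+\Delta,\qquad G=\sum_{i=1,2}\big(F_i-\mu_{I_i}(F_i|\xi_i)\big).$$
Given $\xi$, the variable $\Delta$ has mean zero. By Proposition 1.3, $|\Delta|\le Cn^\varepsilon(|\xi|+Y)$, where $Y=|\zeta|+\log n$. Let $\gamma'=1+n^\varepsilon$ be the exponent conjugate to $\gamma$. By Hölder's inequality,
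$$\log Ee^{t(G+\Delta)}\le\gamma^{-1}\log E\,e^{\Phi_{I_1}(\xi_1,\gamma t)+\Phi_{I_2}(\xi_2,\gamma t)}+\log Ee^{\gamma't\Delta}. \tag{10}$$

Put $u=tn^{2\varepsilon}$ and $x=u|\xi|$. Then $u\log n\le Ct_0$ and $|\gamma't\Delta|\le C(x+uY)$. The last term of (10) is at most $C_1(\psi(x)+u^2\log^2n)$. For $x\ge1$ this follows from the bound on $|\Delta|$, and for $x\le1$ from $e^v\le1+v+v^2e^{|v|}$.

Let $A'=\max_iA_{|I_i|}$. By induction and convexity, the exponent in the first term on the right of (10) is at most
$$\gamma^2A't^2n+D\psi\big(c_1(x+2uY)\big)\le\gamma^2A't^2n+Dc_1\psi(x)+D\psi(CuY).$$
Choose $D=C_1/(1-c_1)$, and then $t_0$ so small that $\log Ee^{D\psi(CuY)}\le C'u^2\log^2n$. We obtain (9) with $A_n=(1+n^{-\varepsilon})A'+Cn^{-1/2}$. This sequence is bounded, because lengths decrease geometrically under halving. Taking $\xi=\emptyset$ proves (a).

(b) Let $g=\sum_x\log(1+\delta\phi_x)$. It is even, and
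$$\|\nabla_x\nabla_yg\|_\infty\le C\delta\Big(J_{xy}+\sum_{v\ne x,y}J_{xv}J_{vy}\Big)\le C\delta|x-y|^{-2}.$$
We may assume that $\delta\sqrt L$ is small. By (2), the Cauchy–Schwarz and Jensen inequalities, and (a),
$$4\|\pi^{PCA}-\pi^G\|_{TV}^2\le\frac{\pi^G(e^{2g})}{\pi^G(e^g)^2}-1\le e^{C\delta^2L}-1.\qquad\square$$

### 2.3 Known results and cluster representations

We use the Griffiths, FKG and GHS inequalities, and the Lee–Yang theorem: a ferromagnetic partition function does not vanish when all fields have positive real part (see [FV, GHS]). The magnetization $m(\beta,h)$ is increasing in both variables for $h\geq0$, right continuous in $h$, and continuous on $\{h>0\}$. The plus states are ergodic. We also need three deeper facts.

- **(K1)** [FS, ACCN] We have $0<\beta_c<\infty$, and $2\beta\,m(\beta,0)^2\ge1$ for $\beta\ge\beta_c$.
- **(K2)** [Ra] In zero field, every translation invariant Gibbs state is a mixture of the plus and minus states, and $m(\cdot,0)$ is continuous on $(\beta_c,\infty)$.
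- **(K3)** [ABF, DT] Let $\beta<\beta_c$. Then $\chi(\beta)<\infty$. If $I\ni0$ and $\beta\sum_{x\in I,y\notin I}J_{xy}\,\mu_I(\sigma_0\sigma_x)\le1/2$, then $\chi(\beta)\le2|I|$.

We use two forms of the Edwards–Sokal coupling [ES]. In both, $\Pi$ is a random set of bonds, chosen independently of each other and of the spins.

*One copy.* Here $P(e\in\Pi)=1-e^{-2\beta J_e}$ and $\omega=\{e\in\Pi:\sigma_e=1\}$.

*Two copies* (as in [CM, PV]). Here $\sigma,\sigma'$ are independent, $P(e\in\Pi)=1-e^{-4\beta J_e}$ and $\omega=\{e\in\Pi:\sigma_e=\sigma'_e=1\}$. The *colour* of $x$ is $\sigma_x\sigma'_x$. Given the colours, $\sigma$ is an Ising model with coupling $2\beta J$ between sites of equal colour.

In both cases, in zero field, given $\omega$ and the colours, $\sigma$ takes independent fair signs on the clusters of $\omega$ that contain no pinned site.

**Lemma 2.1.** *Consider either representation for the measure $\mu_U$ on an interval $U$. As a function of $\omega$ and the colours, select some clusters with at least $k$ sites each, and some other clusters. Let $X$ be the total size of the former, and $\Sigma$ the sum of $\sigma$ over the latter. Then for $h,u>0$,*
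$$P\big(|\Sigma|+X\ge(m(\beta,h)+u)|U|\big)\le2e^{-(hu-1/k)|U|}.$$

*Proof.* Use $e^a\le2\cosh a$ on the large clusters, and then Griffiths' inequality:
$$Ee^{h(X\pm\Sigma)}\le2^{|U|/k}E\prod_{\mathcal K}\cosh(h|\mathcal K|)=2^{|U|/k}\mu_U\big(e^{h\sum\sigma_x}\big)\le e^{(1/k+hm(\beta,h))|U|},$$
where $\mathcal K$ runs over all clusters. Conclude by Markov's inequality. $\square$

### 2.4 A consequence of the Lee–Yang theorem

Fix $\beta_0\ge\beta_c$, and set
$$\theta=m(\beta_0,0),\qquad Q=2\beta_0\theta^2\ge1 .$$
For $\alpha\in(0,\theta/2)$ put $\theta_+=\theta+3\alpha$ and
$$h_0=h_0(\beta)=\inf\{h\ge0:m(\beta,h)\ge\theta-\alpha\},\qquad\ell=\lceil1/h_0\rceil,\qquad\mu=\mu^+_{\beta,h_0}.$$
Then $h_0\to0$ as $\beta\to\beta_0$. Also $m(\beta,h_0)\ge\theta-\alpha$, with equality if $h_0>0$. For $\beta$ near $\beta_0$, (K2) gives $h_0=0$ and $\ell=\infty$ unless $\beta<\beta_0=\beta_c$. Fix $h_1>0$ such that $m(\beta,h_1)\le\theta+\alpha$ for $\beta$ near $\beta_0$.

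**Lemma 2.2.** *Given $\eta\in(0,1)$, the following holds if $\alpha$ is small and then $\beta$ is close to $\beta_0$. Let $K_e\in[0,\beta J_e]$ be finitely supported, with $g_x:=\sum_yK_{xy}\le h_1/4$ for all $x$. Then*
$$\mu\Big(\exp\sum_eK_e(\theta_+^2-\sigma_e)\Big)\le\exp\Big(\eta\sum_eK_e\Big).$$

*Proof.* Work in a large box with plus boundary conditions. Let $f_x(u)$ be the magnetization at $x$ for couplings $\beta J-K$ and fields $h_0+ug$.

At $u=1$ this measure has density proportional to $\exp\sum K_{xy}(\sigma_x+\sigma_y-\sigma_x\sigma_y)$ with respect to the measure with couplings $\beta J$ and field $h_0$. The density is increasing, so $f_x(1)\ge\theta-\alpha$ by FKG. Since $h_0+2g\le h_1$, Griffiths' inequality gives $f_x(2)\le\theta+2\alpha$ on the support of $g$, if the box is large. Hence $|f_x-\theta|\le2\alpha$ on $[1,2]$.

By Lee–Yang, $f_x$ is holomorphic in $\{\mathrm{Re}\,u>0\}$. Adding a field $v$ at $x$ shows that $\cosh v+f_x\sinh v\ne0$ for $\mathrm{Re}\,v>0$. Thus $f_x$ omits the open left half-plane, except possibly the point $-1$, and by continuity $\mathrm{Re}f_x\ge0$. Functions with these properties form a normal family, and a limit that equals $\theta$ on $[1,2]$ is constant. Therefore, at $u=\eta/8$,
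$$\theta_+^2-f_x(u)f_y(u)\le\eta/2,$$
provided $\alpha$ is small in terms of $\eta$ and $\theta$ alone.

Write $Z(\text{couplings},\text{fields})$ for partition functions. By the Jensen and Griffiths inequalities,
$$\frac{Z(\beta J-K,h_0)}{Z(\beta J,h_0)}\le e^{2u\sum g_x}\,\frac{Z(\beta J-K,h_0+ug)}{Z(\beta J,h_0+ug)}\le\exp\sum_{x<y}K_{xy}\big(4u-f_x(u)f_y(u)\big).$$
The left side converges to $\mu(e^{-\sum K_e\sigma_e})$ as the box grows. $\square$

### 2.5 A covering lemma

The next lemma finds points that no long path can cross. The idea of using such points is due to Aizenman and Newman [AN]; see also [ACCN, DGT]. The second moment argument comes from random covering [Sh].

Let $\Gamma$ be a fixed graph on $\mathbb Z$ with bonds of length at most $R$, and let $\kappa\le1$. A component of $\Gamma$, and each of its sites, is *light* if the component has at most $\kappa R$ sites, and *heavy* otherwise. Add independent *new* bonds with lengths in $(R,T]$ and probabilities $p_e\le\lambda|e|^{-2}$, where $R^2\ge2\lambda$.

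A point $\rho$ is *blocking* if every new bond $e$ over $\rho$ has an endpoint in a light component $\mathcal K(e)$ that no other new bond touches. A self-avoiding path that uses such a bond $e$ has one of its ends in $\mathcal K(e)$.

**Lemma 2.3.** *Let $R\le w\le T/40$, and let $U$ be an interval of length $T$. Suppose that the light components within distance $2T$ of $U$ have diameter at most $w$. Let $\mathcal Z\subset U$ consist of at least $T/(40w)$ points at mutual distances at least $9w$. Suppose that for $\rho\in\mathcal Z$ and $w\le t\le T$, each of $(\rho-t,\rho]$ and $(\rho,\rho+t]$ contains at most $at$ heavy sites. If $\nu\ge\lambda a^2+4\lambda^2\kappa$ and $\nu\ne1$, then*
$$P(\mathcal Z\text{ contains a blocking point})\ge c(\lambda,\nu)\min\big\{1,(R/w)^\lambda(T/w)^{1-\nu}\big\}.$$
*This event depends only on new bonds lying within distance $3T$ of $U$.*

*Proof.* A *link* over $\rho$ is either a new bond over $\rho$ with two heavy endpoints, or a pair $(e,f)$ of distinct new bonds touching the same light component, with $e$ over $\rho$. Its *weight* is the probability that it is present. The pairs with a given first bond $e$ have total weight at most $4\lambda\kappa p_e$.

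Let $E_\rho$ be the event that no link over $\rho$ is present. It implies that $\rho$ is blocking. Let $E^d_\rho$ be the same event for the links lying within distance $d$ of $\rho$, where $3w\le d\le T$. The remaining links are of three kinds.

1. Single bonds of length at least $d/3$. On each side of $\rho$ there are at most $a(t+w)$ heavy sites within distance $t$. Summing by parts, these links have total weight at most $\lambda a^2\log(T/d)+C$.
2. Pairs with $|e|\ge d/3$. Their weight is at most $4\lambda^2\kappa\log(T/d)+C$.
3. Pairs with $|e|<d/3$, and hence $|f|\ge d/3$. Their weight is at most $C(R/d)\log(d/R)\le C$.

The squared weights of all links over $\rho$ have bounded sum. By Harris' inequality,
$$P(E_\rho)\ge c(d/T)^\nu P(E_\rho^d). \tag{11}$$
The event $E^{3w}_\rho$ holds if no new bond of length at most $6w$ is over $\rho$. Therefore $P(E_\rho)\ge c(w/T)^\nu(R/w)^\lambda$.

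Let $\rho\ne\rho'$ be in $\mathcal Z$, and $d=|\rho-\rho'|/3$. Consider the links over $\rho$ that use a bond lying within distance $d$ of $\rho'$. They are pairs whose first bond has length at least $d$ and an endpoint within $2d$ of $\rho'$, so their total weight is bounded. The absence of all other links over $\rho$ is independent of $E^d_{\rho'}$. By Harris' inequality and (11),
$$P(E_\rho\cap E_{\rho'})\le CP(E_\rho)P(E^d_{\rho'})\le C(T/d)^\nu P(E_\rho)P(E_{\rho'}).$$
Hence $Y=\sum_{\rho\in\mathcal Z}\mathbf 1_{E_\rho}/P(E_\rho)$ satisfies
$$\frac{EY^2}{(EY)^2}\le C(w/R)^\lambda(T/w)^{\nu-1}+C(T/w)^{\max(0,\nu-1)}.$$
Conclude with $P(Y>0)\ge(EY)^2/EY^2$. $\square$

### 2.6 Paths of both colours

We use the two-copy construction with $\sigma,\sigma'$ of law $\mu$. Write $B(v,r)=(v-r,v+r]$. Let $\mathcal T(v;s,r)$ be the following event. For each colour there is a self-avoiding $\Pi$-path that starts in $B(v,s)$ and ends on first leaving $B(v,r)$, and whose sites in $B(v,r)$ all carry the same pair $(\sigma_x,\sigma'_x)$ of that colour.

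**Lemma 2.4.** *Let $\varepsilon\in(0,1/4)$. There are $\alpha>0$ and a neighborhood of $\beta_0$ in which the following holds for every $N$. If $s$ is a power of two, $r^\varepsilon\le s\le r$, and $v_1,\dots,v_N$ have mutual distances larger than $3r$, then*
$$P\Big(\bigcap_{i\le N}\mathcal T(v_i;s,r)\Big)\le C_N(s/r)^{(1-2\varepsilon)N}.$$

*Proof.* Fix $\lambda$ such that $P(e\in\Pi)\le\lambda|e|^{-2}$ for $\beta\le2\beta_0$. We choose, in this order: large powers of two $M$ and $N_1$; small $\gamma,\kappa>0$; a large integer $N_2$; a small $\alpha$; a large $R$; the neighborhood of $\beta_0$. Each requirement below can be met in this order. We may assume that $s$ is large.

Put $r_j=sM^j$, $n=\lfloor\log_M(r/s)\rfloor$ and $w=\lfloor s^{1/(2\lambda+2)}\rfloor$. The $nN$ sets $B(v_i,r_{j+1})\setminus B(v_i,r_j)$, $0\le j<n$, are called *shells*. Each consists of two intervals, its *sides*. Bonds of length at most $R$ are *short*. A site is *heavy* if its component in the graph of short $\omega$-bonds has more than $\kappa R$ sites.

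*Step 1: a good event.* Let $\mathcal G$ be the event that every interval $U\subset\bigcup_iB(v_i,r)$ with $|U|\ge w$ has these properties.

- (G1) $|\sum_U\sigma_x|\le\theta_+|U|$, and the same holds for $\sigma'$.
- (G2) For each colour, the modulus of the sum of $\sigma$ over the sites of $U$ of that colour, plus the number of heavy sites of $U$ of the other colour, is at most $\theta_+|U|$.
- (G3) $U$ contains a point with no short $\Pi$-bond over it.

By (3), the law of $(\sigma,\sigma')$ on $U$ has density at most $C|U|^Ce^{4h_0|U|}$ with respect to $\mu_U\otimes\mu_U$. All but a bounded number of the heavy sites of $U$ lie in clusters of $\omega|_U$ with more than $\kappa R$ sites. So Lemma 2.1, with $h=h_1$ and $u=\alpha$, controls (G1) and (G2), provided $1/(\kappa R)+4h_0\le h_1\alpha/2$. For (G3), use independent trials at spacing $2R$. We obtain $P(\mathcal G^c)\le C_Nr^Ce^{-cw}$, which decays faster than any power of $r$.

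*Step 2: shells that are not aligned.* A shell is *aligned* for $\sigma$ if the averages of $\sigma$ over its two sides have the same sign and modulus at least $\theta_+-\gamma$. Let $n_\sigma$ be the number of shells that are not aligned. We claim that
$$E\big[M^{(Q-\varepsilon)n_\sigma};\ \text{(G1) holds for }\sigma\big]\le e^{nN}. \tag{12}$$

We define weights $K$ in each shell, of inner radius $r_j$.

- Divide each side into $M-1$ cells of length $r_j$, numbered outwards from one. Each bond between the left cell $a$ and the right cell $a'$ gets weight $\beta'/((a+a'+2)r_j)^2$, where $\beta'=\beta_0(1-\varepsilon/(4Q))$. These weights sum to at least $\beta'(\log M-C)$.
- For each $t=r_j2^{-l}$, $0\le l<N_2$, divide each side into blocks of length $t$. Add $c_0/t^2$ to every bond between adjacent blocks.

By (1), $K\le\beta J$ if $c_0$ is a small constant. The total weight of a shell depends only on $M$ and $N_2$, and $g_x=O(1/s)$.

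Let $X=\sum K_e(\theta_+^2-\sigma_e)$, summed over one shell. It is a positive combination of terms $\theta_+^2-\bar\sigma\bar\sigma^*$, where $\bar\sigma,\bar\sigma^*$ are block averages. Under (G1) all these terms are nonnegative. A shell can fail to be aligned in two ways.

First, one side may have an average of modulus less than $\theta_+-\gamma$. Then for each $t$ some adjacent blocks satisfy $\theta_+^2-\bar\sigma\bar\sigma^*\ge\theta_+\gamma$. Otherwise all block averages on that side would have one sign and modulus larger than $\theta_+-\gamma$. So $X\ge c_0N_2\theta\gamma\ge Q\log M$.

Second, both averages may be large but of opposite signs. Then every cell average is within $M\gamma$ of $\pm\theta_+$, with the sign of its side, and
$$X\ge2\beta'(\theta-M\gamma)^2(\log M-C)\ge(Q-\varepsilon)\log M.$$

Now (12) follows from Lemma 2.2, applied to all shells together, with $\eta$ at most the inverse of the total weight of a shell.

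*Step 3: skipped shells.* A bond *skips* a shell if it joins the inner ball to the complement of the outer ball. Let $j(e)$ be the number of shells skipped by $e$, and $n_{sk}$ the number of shells skipped by some bond of $\Pi$.

The bonds that skip exactly the shells $a,\dots,b-1$ of a single center have total probability at most $Cr_a/r_b=CM^{-j(e)}$. The bonds that skip the shells from $a$ onwards at one center and from $a'$ onwards at another have total probability at most $Cr_ar_{a'}/r_n^2=CM^{-j(e)}$. Hence, for $M$ large,
$$E\,M^{(1-\varepsilon/2)n_{sk}}\le\exp\sum_{e:\,j(e)\ge1}P(e\in\Pi)M^{(1-\varepsilon/2)j(e)}\le C_Ne^{nN}. \tag{13}$$

*Step 4: exceptional shells.* Condition on $\sigma,\sigma'$ and the short bonds of $\Pi$, and assume $\mathcal G$. Consider a shell aligned for both copies. The sum of $\sigma$ over the sites of colour $\pm$ is $\frac12\sum(\sigma_x\pm\sigma'_x)$. By (G2), there is therefore a *rare* colour whose heavy sites have density at most $\gamma$ in the shell.

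Call the shell *exceptional* if some self-avoiding $\Pi$-path joins the inner ball to the complement of the outer ball, has at least one interior site, and has all interior sites in the shell with a common pair $(\sigma_x,\sigma'_x)$ of the rare colour. We claim that this has conditional probability at most $M^{-4/\varepsilon}$.

Let $\Gamma$ consist of the short $\omega$-bonds of the rare colour, and put $T=r_j/N_1$. Suppose the path uses a bond $e$ longer than $T$, with interior endpoint $x$. The path must continue from $x$ and leave the shell. So either $x$ is heavy in $\Gamma$, or $x$ is within $2w$ of the boundary of the shell, or the light component of $x$ is touched by another $\Pi$-bond longer than $R$. The expected number of such pairs $(e,x)$ is at most
$$CMN_1(\gamma+\kappa+w/r_j)\le\tfrac12M^{-4/\varepsilon}.$$

Otherwise the path crosses one side using bonds of length at most $T$. On each side place $N_1/8$ intervals of length $T$, with gaps $7T$, at distances between $2r_j$ and $3r_j$ from the center. We apply Lemma 2.3 to each, with $\lambda a^2=1/4$ and $\nu=1/2$.

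To construct $\mathcal Z$, call $x$ *bad* if for some $t$ the ball $B(x,t)$ contains more than $at/2$ of the $\Gamma$-heavy sites of the shell. By the maximal inequality there are at most $C\gamma Mr_j\le T/100$ bad points. Divide the interval into blocks of length $w$ and keep every twentieth block. In each kept block that is not entirely bad, pick a point as in (G3). These points satisfy the hypotheses of the lemma.

Our choice of $w$ gives $(R/w)^\lambda(T/w)^{1/2}\ge1$. So each interval independently, with probability at least $c(\lambda,1/2)$, contains a blocking point with no short bond over it. The path cannot cross such a point. This case thus has probability at most $2(1-c)^{N_1/8}\le\frac12M^{-4/\varepsilon}$, and the claim follows.

Being exceptional depends only on the bonds touching the shell, and a bond touches at most two shells. Finner's inequality [Fi] states that $E\prod f_i\le\prod\|f_i\|_2$ if each independent variable affects at most two of the $f_i$. So the number $n_{ex}$ of exceptional shells satisfies, conditionally,
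$$E\,M^{(2/\varepsilon)n_{ex}}\le e^{nN}. \tag{14}$$

*Step 5: conclusion.* On $\bigcap_i\mathcal T(v_i;s,r)$ we have $n_\sigma+n_{\sigma'}+n_{sk}+n_{ex}\ge nN$. Apply Markov's inequality to $M^{(1-\varepsilon)(n_\sigma+n_{\sigma'}+n_{sk}+n_{ex})}$ on $\mathcal G$. Integrate first over the bonds that are not short, using (13), (14) and Hölder's inequality. Then use (12) for both copies, and $Q\ge1$. The probability is at most
$$C_Ne^{3nN}M^{-(1-\varepsilon)nN}+P(\mathcal G^c).$$
This proves the lemma if $M^\varepsilon\ge e^3$. $\square$

### 2.7 Proof of Proposition 1.3

Let $S\neq\emptyset$ be the set pinned by $\xi$, and $L=|I|$. Use two copies in $I$, with $\sigma$ pinned to $+1$ on $S$ and $\sigma'$ pinned to $\xi$. Let $\mathcal A$ and $\mathcal B$ be the sets of sites of colour $+$ and $-$ that are connected to $S$ in $\omega$.

Given $\omega$ and the colours, $\sigma$ and $\sigma'$ have the same law outside $\mathcal A\cup\mathcal B$, and this law is invariant under a global flip. On $\mathcal A$ both equal $+1$, while on $\mathcal B$ we have $\sigma=-\sigma'=1$. Since $F$ is even, $EF(\sigma)-EF(\sigma')$ is half the expected mixed difference of $F$ under the flips of $\mathcal A$ and of $\mathcal B$. Hence
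$$|EF(\sigma)-EF(\sigma')|\le\tfrac12E\,\mathcal C,\qquad\mathcal C=\sum_{x\in\mathcal A,\,y\in\mathcal B}|x-y|^{-2}.$$
As $\mu_I(F)$ is an average of $\mu_I(F|\xi')$ over the pinnings $\xi'$ of $S$, it is enough to prove
$$E\,\mathcal C\le C|S|L^{7\varepsilon}. \tag{15}$$
By compactness it suffices to do this for $L$ large and $\beta$ near a given $\beta_0$.

Pinning one more site $y$ to $+1$ raises the mean of $\sigma_x$ by at most the covariance of $\sigma_x$ and $\sigma_y$. By the GHS and Griffiths inequalities we get, for $\beta<\beta_c$,
$$E|\mathcal A\cup\mathcal B|=\sum_xE\sigma_x\le|S|\,\chi(\beta). \tag{16}$$
Together with (K3) this settles the case $\beta_0<\beta_c$. From now on let $\beta_0\ge\beta_c$, with $\alpha$ as in Lemma 2.4.

*Few pieces are visited.* Remove $S$ from $I$. If $\ell<L$, also cut $I$ along a grid of mesh $\ell$. Call the resulting intervals *pieces*, and call a piece *active* if it meets $\mathcal A\cup\mathcal B$. If $\ell\ge L$ there are at most $|S|+1$ pieces.

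If $\ell<L$, then $\beta<\beta_0=\beta_c$, and $\chi(\beta)\le\ell^{1+\varepsilon}$ by Lemma 3.2 below. A grid interval without pins can be reached from $S$ only through a bond $\{x,y\}\in\Pi$ entering it, with $x$ connected to $S$ without this bond. This has probability at most $4\beta J_{xy}P(x\in\mathcal A\cup\mathcal B)$. A uniformly shifted grid separates $x$ from $y$ with probability $\min(1,|x-y|/\ell)$. By (16), for some shift the expected number of active pieces is at most
$$C|S|\Big(1+\frac{\log\ell}{\ell}\chi(\beta)\Big)\le C|S|L^\varepsilon\log L. \tag{17}$$

*The colours rarely meet inside a piece.* Let $s\in[L^\varepsilon,2L]$ be a power of two. Let $\mathcal Z_s$ be the set of $v\in s\mathbb Z$ such that $B(v,s)$ meets both $\mathcal A$ and $\mathcal B$. Fix a piece $I'$, and let $\mathcal Z$ be the set of $v\in\mathcal Z_s$ with $B(v,s)\subset I'$. We claim that
$$P(|\mathcal Z|\ge L^{4\varepsilon})\le C/L. \tag{18}$$

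Fix $N$, and choose $c_N$ with $(7c_N)^\varepsilon\le1/(2N+2)$. For an interval $U\subset I'$ put $r=\lfloor c_N|U|\rfloor$. Call an $N$-tuple of points of $s\mathbb Z\cap U$ *separated* if the points have mutual distances larger than $3r$ and their balls of radius $r$ lie in $U$.

On the event in (18), let $U$ maximize $|\mathcal Z\cap U|/|U|^\varepsilon$. Then $k:=|\mathcal Z\cap U|\ge L^{3\varepsilon}$, and so $r\ge s$. By maximality, each subinterval of $U$ of length at most $7r$ contains at most $k/(2N+2)$ points of $\mathcal Z$. Choosing points one at a time, we find at least $(k/2)^N$ separated tuples in $\mathcal Z$. At each of their points $v$ the event $\mathcal T(v;s,r)$ occurs, since $I'$ contains no pin.

On the other hand, (3) and $h_0|I'|\le2$ show that the law of $(\sigma,\sigma')$ on $I'$ has density at most $L^{C_1}$ with respect to $\mu\otimes\mu$. Here $C_1$ does not depend on $N$. For a fixed $U$ with $r\ge s$, Lemma 2.4 bounds the expected number of separated tuples at which all the events $\mathcal T$ occur by
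$$C_NL^{C_1}(r/s)^N(s/r)^{(1-2\varepsilon)N}\le C_NL^{C_1+2\varepsilon N}.$$
By Markov's inequality and a union bound over $U$, the probability in (18) is at most $C_NL^{2+C_1-\varepsilon N}$. Taking $N$ large proves (18).

*Conclusion.* If $v\in\mathcal Z_s$ and $B(v,s)$ lies in no piece, then $B(v,s)$ contains a pin or an endpoint of an active piece. So (17) and (18) give $E|\mathcal Z_s|\le C|S|L^{5\varepsilon}\log L$. Two sites at distance at most $s$ lie in a common ball $B(v,s)$ with $v\in s\mathbb Z$. Sorting the pairs in $\mathcal C$ by their distance, we obtain
$$\mathcal C\le Cs_0|\mathcal Z_{s_0}|+C\sum_{s>s_0}|\mathcal Z_s|,$$
where $s_0\le2L^\varepsilon$ is the smallest value of $s$. This proves (15). $\square$

## 3 The chain just above the critical temperature

It remains to prove the bound on $\chi$ used in (17). In this section $\beta_0=\beta_c$ and $\beta\uparrow\beta_c$, so that $h_0>0$ and $m(\beta,h_0)=\theta-\alpha$. We use only Sections 2.3–2.6.

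### 3.1 The size of the jump

The following identity was recently proved by Bhattacharya [B1]. We include a short derivation from (12).

**Lemma 3.1.** *At $\beta_c$ we have $Q=1$.*

*Proof.* Suppose $Q>1$, and take the constants of Lemma 2.4 for some $\varepsilon<(Q-1)/2$. We may assume $M\ge32/\theta$ and $\gamma\le\theta/16$. Let $t$ be a large power of two, and $s$ a power of two of order $\sqrt t$.

Suppose that $\sigma$ has sums of opposite signs on $(0,t]$ and $(t,2t]$. By sliding, we find an interval of length $t$ with sum zero. Repeating this on its halves, we find nested intervals of lengths $t,t/2,\dots,s$ with sum zero. Choose $v\in s\mathbb Z$ such that $B(v,s)$ contains the last one.

Under (G1), no shell around $v$ with $r_{j+1}\le t$ is aligned. Indeed, if it were aligned with sign $+$, the sum over our interval of length $r_{j+1}/2$ would be at least
$$\theta r_{j+1}/2-4r_j-2\gamma r_{j+1}-4w>0 .$$
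By (12) and a union bound over $v$, opposite signs have probability at most $C(t/s)(s/t)^{Q-2\varepsilon}\le Ct^{-c}$, uniformly for $\beta$ near $\beta_c$.

Let $a(t)$ be the $\mu$-expectation of $|t^{-1}\sum_{x=1}^t\sigma_x|$. We have shown that $a(2t)\ge a(t)-Ct^{-c}$. By ergodicity $a(t)\to\theta-\alpha$. Hence $a(t_1)\le\theta-\alpha/2$ for some $t_1$ independent of $\beta$.

As $\beta\uparrow\beta_c$, every limit point of $\mu$ is a translation invariant Gibbs state at $\beta_c$ in zero field. By (K2), $\liminf a(t_1)\ge\theta$. This is a contradiction, and (K1) gives $Q=1$. $\square$

### 3.2 The susceptibility

**Lemma 3.2.** *Fix $\alpha\in(0,\theta/2)$ and $\varepsilon\in(0,1/4)$. Then $\chi(\beta)\le\ell^{1+\varepsilon}$ for all $\beta<\beta_c$ close enough to $\beta_c$.*

*Proof.* We use the one-copy representation of the zero field Gibbs state, so that the two-point function is $P(0\leftrightarrow x\text{ in }\omega)$. Let $\kappa>0$ be small in terms of $\alpha$ and $\varepsilon$, and put $\lambda=2\beta_c(1+\kappa)$. Constants $C$ in exponents do not depend on $\kappa$.

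Recall that $\ell\to\infty$. In Steps 1 and 2, statements about intervals refer to those in $[-\ell^2,\ell^2]$. They hold outside an event whose probability decays faster than any power of $\ell$.

*Step 1: bonds of length up to $R_2=\lfloor\ell^{1+\kappa}\rfloor$.* Choose $h>0$ with $m(\beta_c,h)\le\theta+\kappa$. Choose a large constant $R_1\ge2/(h\kappa^2)$ such that $P(e\in\Pi)\le\lambda|e|^{-2}$ for $|e|>R_1$. For $i=1,2$ let $\Gamma_i$ consist of the $\omega$-bonds of length at most $R_i$.

Put $w_1=\lfloor\ell^\kappa\rfloor$. By Lemma 2.1 and (3), the heavy sites of $\Gamma_1$ have density at most $\theta+3\kappa$ in every interval of length at least $w_1$. Every such interval also contains a point with no $\Pi$-bond of length at most $R_1$ over it.

Apply Lemma 2.3 to these points, with $R=R_1$, $w=w_1$ and $T=R_2$. Since $Q=1$, we can take $\nu=1+C\kappa$. The success probability is at least $\ell^{-C\kappa}$, independently in well separated intervals. Hence, for a suitable $C_2$, every interval of length $\ell^{1+C_2\kappa}$ contains a point $\rho$ with the following property.

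(B) Each $\Gamma_2$-bond $e$ over $\rho$ has an endpoint in a set $\mathcal K(e)$ of bounded size and diameter, which no other $\Gamma_2$-bond leaves.

It follows that the components of $\Gamma_2$ have diameter at most $3\ell^{1+C_2\kappa}$. Also, by a Poisson tail bound, at most $\log^2\ell$ bonds of $\Gamma_2$ are over any point.

*Step 2: longer bonds.* Put $w_2=\lfloor\ell^{1+(C_2+1)\kappa}\rfloor$. Apply Lemma 2.1 with $h=h_0$, $u=\alpha/4$ and $k=\kappa R_2$, and use the diameter bound near the ends of the interval. The heavy sites of $\Gamma_2$ then have density at most $\theta-\alpha/2$ in every interval of length at least $w_2$.

Condition on the spins and on the bonds of length at most $R_2$. Divide $[-\ell^{1+\varepsilon},\ell^{1+\varepsilon}]$ into blocks of length $w_2$, and mark a point with property (B) in every twentieth block. Apply Lemma 2.3 to the marked points, with $\Gamma=\Gamma_2$, $R=R_2$ and $w=w_2$. For $\kappa$ small we can take $\nu=1-\alpha/2$, because $2\beta_c(\theta-\alpha/2)^2\le(1-\alpha/2)^2$. The success probability is then at least $c>0$ whenever $T\ge\ell^{1+\varepsilon/4}$.

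*Step 3: decay of the two-point function.* Put $T_j=\lceil\ell^{1+\varepsilon/4}\rceil\lceil\log^3\ell\rceil^j$ for $0\le j\le n$, where $n=\lceil C_3\log\log\ell\rceil$. Let $E_j$ be the event that:

- each of the intervals $\pm(10T_j,11T_j]$ contains a marked point that is blocking for $T=T_j$;
- no $\Pi$-bond with length in $(T_j,T_{j+1}]$ touches $[-20T_j,20T_j]$.

All these conditions involve disjoint sets of bonds. So the $E_j$ are conditionally independent, with probabilities bounded below. If $C_3$ is large, then with probability $1-O(\log^{-2}\ell)$ the following three statements hold:

1. Some $E_j$ with $j<n$ occurs.
2. For every $j<n$, no bond longer than $T_{j+1}$ touches $[-20T_j,20T_j]$.
3. No bond longer than $R_2$ touches the sets $\mathcal K(e)$ in (B) for the marked points. (These sets have total size $O(\ell^\varepsilon\log^2\ell)$.)

In this case no self-avoiding $\omega$-path from $0$ leaves $[-20T_j,20T_j]$. Stopped at its exit, such a path would use only bonds of length at most $T_j$, and would pass over one of the two blocking points. One of its ends would then lie within $2T_j$ of that point, which is impossible.

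Thus $P(0\leftrightarrow x)\le C\log^{-2}\ell$ for $|x|\ge\ell^{1+\varepsilon/3}$. For $I=[-\ell^{1+\varepsilon/2},\ell^{1+\varepsilon/2}]$, Griffiths' inequality and (3) give
$$\sum_{x\in I,\,y\notin I}J_{xy}\,\mu_I(\sigma_0\sigma_x)\le C\ell^{-\varepsilon/6}+\frac C{\log\ell}.$$
The right side tends to zero, and (K3) yields $\chi(\beta)\le2|I|\le\ell^{1+\varepsilon}$. $\square$
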